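# A Sharp Search Boundary for Generalized Cross-Validation in BLUPWAVE Shrinkage of Sparse Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Huang and Lin (2002) selected the threshold of the BLUPWAVE (nonnegative garrote) estimator by generalized cross-validation, and studied strong consistency for thresholds tending to infinity. We determine how far toward zero the search can be extended. For almost every data set, the unrestricted GCV minimizer sets no coefficient to zero. We therefore require at least $k_n\le n/2$ zeros, and assume Gaussian errors and a polynomially bounded signal whose total ideal risk is of larger order than $\log^3 n$ and of smaller order than $n$. The selected fit then asymptotically either attains the oracle loss or reproduces the data. For a level independent threshold and $k_n\sim c\sqrt{2n/\pi}$, the probability of the second outcome tends to $P\{\sup_{0<s\le1}s^{-1/6}|B(s)|>c\}$, where $B$ is Brownian motion. Strong consistency holds if $\liminf k_n^2/(n\log\log n)>4/\pi$. It fails, for independent samples of different sizes, if $\limsup k_n^2/(n\log\log n)<4/\pi$. The same constant governs the joint selection of level dependent thresholds, the primary resolution level and one of finitely many wavelet bases.

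**Key words and phrases.** BLUPWAVE, Brownian motion, generalized cross-validation, moderate deviations, nonnegative garrote, strong consistency, wavelet shrinkage.

## 1. Introduction

Generalized cross-validation (Craven and Wahba, 1979; Li, 1985) selects a smoothing parameter without an estimate of the noise variance. Lu, Huang and Lin (2002) applied it to the BLUPWAVE rule of Huang and Lu (2000),
$$w\longmapsto (1-t^2/w^2)_+\,w ,\qquad t^2=n\lambda ,$$
which is also known as the nonnegative garrote (Breiman, 1995; Gao, 1998). Their GCV Theorem asserts strong consistency: the loss at the selected threshold, divided by the smallest possible loss, tends to one almost surely. The theorem is written for minimization over $\lambda\ge0$, but its assumptions and lemmas concern sequences with $n\lambda\to\infty$. We shall see that the conclusion is false for unrestricted minimization. The question is therefore how much of the threshold range has to be removed.

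The behavior of GCV near zero has been examined for other estimators. For smoothing splines, Wahba and Wang (1995) bounded the probability of a minimum at zero by an exponentially small quantity. For soft thresholding, Jansen, Malfait and Bultheel (1997) studied asymptotic optimality through the expected score. Jansen (2015), the closest earlier work, refined that result and investigated penalties near zero for $\ell_1$ and $\ell_0$ regularization. To our knowledge, neither the boundary of the usable range nor the probability of failure at that boundary has been found for the garrote.

For this rule the answer cannot be read from expectations. As $t\downarrow0$, the terms of order $t$ in the expected residual degrees of freedom cancel. If the residual sum of squares and the degrees of freedom are replaced by their means, the score diverges at zero. Yet the observed score has its global minimum there. The boundary is determined by fluctuations, and we find that it lies at
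$$\sqrt{(4/\pi)\,n\log\log n}\quad\text{zero coefficients}$$
under Gaussian errors and Assumptions 1 and 2 below. For a common threshold this corresponds to $n\lambda\sim2\sigma^2(\log\log n)/n$. Above the boundary, GCV is strongly consistent relative to the unrestricted oracle. Below it, with independent samples of different sizes, GCV almost surely fails infinitely often. The result covers the level dependent procedures that Lu, Huang and Lin studied by simulation.

Section 2 identifies the unrestricted minimizer. Section 3 states and proves the main results, and Section 4 discusses their scope.

## 2. BLUPWAVE and its GCV score

After an orthogonal discrete wavelet transform, the data are
$$w_i=u_i+\epsilon_i,\qquad i=1,\ldots,n=2^{m+1},$$
where the $\epsilon_i$ are iid $N(0,\sigma^2)$. The vector $u$ is nonrandom and may depend on $n$. In a mixed-effects model, this amounts to conditioning on the random effects.

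Let $j\le m$ be the primary resolution level. For $\ell=j,\ldots,m$, level $\ell$ consists of the $n_\ell=2^\ell$ indices $2^\ell<i\le2^{\ell+1}$. Given a threshold vector $\mathbf t=(t_j,\ldots,t_m)$ with nonnegative entries, put $t(i)=t_\ell$ on level $\ell$ and $t(i)=0$ for $i\le2^j$. The BLUPWAVE estimate is $\hat u_i=w_i-\rho_{t(i)}(w_i)$, where
$$\rho_t(y)=\begin{cases}y,&|y|\le t,\\ t^2/y,&|y|>t,\end{cases}\qquad
\rho_t'(y)=\begin{cases}1,&|y|\le t,\\ -t^2/y^2,&|y|>t.\end{cases}$$
The residual sum of squares, the residual degrees of freedom and the number of zeros are
$$Q(\mathbf t)=\sum_i\rho_{t(i)}(w_i)^2,\qquad D(\mathbf t)=\sum_i\rho'_{t(i)}(w_i),\qquad K(\mathbf t)=\sum_iI(|w_i|\le t(i)).$$
In this notation, the loss and the score of Lu, Huang and Lin are
$$R_n(\mathbf t)=\frac1n\|\hat u-u\|^2,\qquad GCV_n(\mathbf t)=\frac{nQ(\mathbf t)}{D(\mathbf t)^2}.$$
We set $GCV_n=\infty$ when $D=0$.

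**Proposition 1** *Suppose that the numbers $|w_i|$, $i>2^j$, are nonzero and not all equal. Then*
$$GCV_n(\mathbf t)\ge n\Big/\sum_{i>2^j}w_i^{-2}$$
*for every $\mathbf t$. Equality holds if and only if all $t_\ell$ have a common value $t$ with $0<t<\min_{i>2^j}|w_i|$.*

Proof: We may assume $D\ne0$. Since $|\rho_t'(y)|=|\rho_t(y)|/|y|$,
$$|D|\le\sum_{i>2^j}\frac{|\rho_{t(i)}(w_i)|}{|w_i|}\le\Big(Q\sum_{i>2^j}w_i^{-2}\Big)^{1/2}.$$
The second inequality is an equality exactly when $\min\{w_i^2,t(i)^2\}$ is a positive constant over $i>2^j$. The first is then an equality exactly when the derivatives $\rho'_{t(i)}(w_i)$ have a common sign. If this sign were positive, all $|w_i|$ would be equal. Hence equality means that $t(i)$ is a positive constant smaller than every $|w_i|$. □

Thus exact minimization of the score removes no coefficient, whatever the signal and the noise distribution.

## 3. The restricted generalized cross-validation method

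### 3.1. Assumptions and main results

Let $\mathcal T_n$ be a nonrandom closed set of threshold vectors containing all constant vectors. The constant vectors alone give level independent thresholding, and the whole orthant gives level dependent thresholding. Put $R_n^*=\inf_{\mathcal T_n}R_n$.

Fix numbers $0\le k_n\le n/2$, and call $\mathbf t\in\mathcal T_n$ *admissible* if $K(\mathbf t)\ge k_n$. This restriction does not involve $\sigma$, and it is not imposed on the oracle. Because the score has jumps, its restricted infimum need not be attained. We let $\hat{\mathbf t}$ be any measurable admissible choice whose score is at most $1+1/n$ times that infimum. Define
$$c_n=k_n\sqrt{\frac{\pi}{2n}},\qquad A_n=2^j+\sum_{i>2^j}\min(u_i^2/\sigma^2,1).$$
The quantity $A_n$ is the total ideal risk of Donoho and Johnstone (1994), in units of $\sigma^2$.

**Assumption 1** *$A_n/n\to0$, and $\max_i|u_i|\le\sigma n$ for large $n$.*

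**Assumption 2** *$A_n/\log^3n\to\infty$.*

Lu, Huang and Lin work with the Sobolev bound $n^{-1}\sum_{i>2^j}u_i^2=O(2^{-2js})$. For a bounded regression function satisfying that bound, both assumptions hold whenever $2^j/\log^3n\to\infty$ and $2^j=o(n)$. This includes their choice $2^j\asymp n^{1/(2s+1)}$.

We say that GCV *collapses* on the event $\mathcal C_n=\{Q(\hat{\mathbf t})\le n\sigma^2/2\}$. The first theorem shows that collapse is asymptotically the only way to fail, and that a collapsed fit is no better than the raw data.

**Theorem 1** *Under Assumptions 1 and 2, there are constants $\delta_n\to0$ such that, outside an event of probability $O(1/n)$, we have $R_n^*\le\delta_n\sigma^2$ and*
$$Q(\hat{\mathbf t})\le\delta_nn\sigma^2,\quad |R_n(\hat{\mathbf t})-\sigma^2|\le\delta_n\sigma^2\qquad\text{on }\mathcal C_n,$$
$$R_n(\hat{\mathbf t})\le(1+\delta_n)R_n^*\qquad\text{off }\mathcal C_n .$$

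The next two theorems give the probability of collapse. Let $B$ be standard Brownian motion and
$$\xi=\sup_{0<s\le1}s^{-1/6}|B(s)| .$$

**Theorem 2** *Under Assumptions 1 and 2, suppose that the threshold is level independent and that $c_n\to c\in[0,\infty]$. Then*
$$\lim_{n\to\infty}P(\mathcal C_n)=P(\xi>c).$$

**Theorem 3** *Under Assumptions 1 and 2, suppose that $c_n\to\infty$ and $c_n^2=o(\log n)$. Then, for every choice of $\mathcal T_n$,*
$$P(\mathcal C_n)=\exp\Big\{-(1+o(1))\frac{\pi k_n^2}{4n}\Big\}.$$

**Corollary 1** *Under Assumptions 1 and 2, the following hold for every choice of $\mathcal T_n$.*

*(a) $R_n(\hat{\mathbf t})/R_n^*\to1$ in probability if and only if $k_n/\sqrt n\to\infty$.*

*(b) If $\liminf k_n^2/(n\log\log n)>4/\pi$, then $R_n(\hat{\mathbf t})/R_n^*\to1$ a.s., whatever the joint law of the samples of different sizes.*

*(c) If $\limsup k_n^2/(n\log\log n)<4/\pi$ and the samples of different sizes are independent, then $\limsup R_n(\hat{\mathbf t})/R_n^*=\infty$ a.s.*

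*(d) For an unrestricted minimizer of the score, $R_n(\hat{\mathbf t})\to\sigma^2$ and $R_n(\hat{\mathbf t})/R_n^*\to\infty$ a.s.*

In the proofs we take $\sigma=1$. A bar denotes expectation at fixed thresholds. The resulting function may later be evaluated at random thresholds. The letter $C$ denotes absolute constants, and $\phi,\Phi$ are the standard normal density and distribution function. We use the identity $E\epsilon g(\epsilon)=Eg'(\epsilon)$ for Lipschitz $g$ (Stein, 1981). For Gaussian concentration and Bernstein's inequality see Boucheron, Lugosi and Massart (2013). For symmetrization and Lévy's inequality see van der Vaart and Wellner (1996).

### 3.2. Proof for Theorem 1

This part combines the comparison of GCV with unbiased risk estimation (Li, 1985; Jansen, 2015) with uniform deviation bounds of the kind used by Donoho and Johnstone (1995) and Cai and Zhou (2009). Write
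$$L=nR_n,\qquad F=n-D,\qquad S=\sum_i\epsilon_i(\hat u_i-u_i).$$
Then $Q=L-2S+\|\epsilon\|^2$, and $\bar S=\bar F$ by Stein's identity. The shrinkage function $y-\rho_t(y)$ is 2-Lipschitz in each of $y$ and $t$.

**Lemma 1** *Let $w=u+\epsilon$ be a single coefficient, let $t\ge0$, and put $r=E\{w-\rho_t(w)-u\}^2$. Then*

*(a) $\Phi(-1)\min(u^2,1)\le r\le(18+2t^2)\min(u^2,1)+2E\epsilon^2I(|\epsilon|>t)$;*

*(b) $P(|w|>t)\le p+Cr\log(e/p)$ for $0<p\le1$;*

*(c) $t^2E|\rho_t'(w)|\le12E\rho_t(w)^2$ for $t\le1$.*

Proof: Assume $u\ge0$. If $\epsilon\le-1$, the estimate is at most $(u-1)_+$. This gives the lower bound in (a). The absolute error is at most $|\epsilon|+t$, and also at most $3u+|\epsilon|I(|\epsilon|>t)$. Using the first bound for $u\ge1$ and the second for $u<1$ gives the upper bound.

For $u\ge1$, (b) follows from (a). Otherwise put $a=t-u>-1$ and $h=1/(1+|a|)$. We have $P(|w|>t)\le2\Phi(-a)\le Ch\phi(a)$. For $a<\epsilon<a+h$, the error has slope at least one in $\epsilon$, and $\phi(\epsilon)\ge e^{-3/2}\phi(a)$. Hence $r\ge e^{-3/2}\phi(a)h^3/12$, so that $P(|w|>t)\le Cr/h^2$. If this probability exceeds $p$, then $C\phi(a)>p$, and therefore $h^{-2}\le C\log(e/p)$.

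The density of $|w|$ is $g(y)=2\phi(y)e^{-u^2/2}\cosh(uy)$. It satisfies $g(y)\le e^{1/2}g(y')$ for $0\le y\le y'\le1$. Thus
$$t^2P(|w|\le t)\le3t^2P(t/2<|w|\le t)\le12E\rho_t(w)^2I(|w|\le t).$$
On $|w|>t$ we have $t^2|\rho_t'(w)|=\rho_t(w)^2$, and (c) follows. □

Summing (a), and summing (b) with $p=\min(1,\bar L/n)$, we obtain for all $\mathbf t$
$$\bar L\ge\Phi(-1)A_n,\qquad 0\le\bar F\le C\bar L\log(e+n/\bar L).\tag{1}$$

**Lemma 2** *Under Assumptions 1 and 2, there is an event $E_n$ of probability $1-O(1/n)$ on which $|\|\epsilon\|^2-n|\le C\sqrt{n\log n}$ and, simultaneously for all threshold vectors,*
$$|L-\bar L|+|F-\bar F|+|S-\bar F|\le C(\bar L\log^3n)^{1/2}=o(\bar L).\tag{2}$$

Proof: The first assertion is the usual chi-square bound. Fix $\mathbf t$, and let $x=C_0\log^2n$. Since $\sqrt L$ is 2-Lipschitz in $\epsilon$, its variance is at most 4, and Gaussian concentration gives $|L-\bar L|\le C(\sqrt{\bar Lx}+x)$ outside probability $2e^{-x}$. The summands of $F$ lie in $[0,2]$, so Bernstein's inequality gives $|F-\bar F|\le C(\sqrt{\bar Fx}+x)$ outside the same probability.

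For $S$, write $\hat u_i-u_i=\mu_i+e_i(\epsilon_i)$ with $Ee_i=0$. Then $|e_i(z)|\le2(|z|+1)$ and $\sum(\mu_i^2+Ee_i^2)=\bar L$. The sum $\sum\mu_i\epsilon_i$ is normal with variance at most $\bar L$. The variables
$$\epsilon_ie_i(\epsilon_i)I(|\epsilon_i|\le3\sqrt{\log n})$$
are bounded by $C\log n$ and have total variance at most $9\bar L\log n$. The truncation changes their total mean by $o(1)$. Hence, on $G_n=\{\max|\epsilon_i|\le3\sqrt{\log n}\}$ and outside probability $4e^{-x}$,
$$|S-\bar F|\le C\big(\sqrt{\bar Lx\log n}+x\log n\big).$$
By (1) and Assumption 2, these bounds imply (2) at $\mathbf t$. For a large enough $C_0$, a union bound gives (2) at all the $\exp\{O(\log^2n)\}$ vectors whose entries are multiples of $n^{-5}$ in $[0,2n]$.

Outside probability $O(1/n)$, the event $G_n$ occurs, all $|w_i|$ exceed $n^{-2}$, and no two of them are within $n^{-5}$ of each other. Replacing a threshold above $2n$ by $2n$ affects coordinate $i$ only if $|\epsilon_i|>n$. It therefore leaves $L,S,F$ unchanged and changes $\bar L$ and $\bar F=\bar S$ by $o(1)$.

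Now round the thresholds down to the grid. Each $\hat u_i$ changes by at most $2n^{-5}$, and $|\hat u_i-u_i|\le2n+|\epsilon_i|$. Thus $L,S,\bar L,\bar F$ change by $o(1)$. At most one coefficient per level crosses its threshold, and every other summand of $F$ changes by at most $2n^{-5}/|w_i|\le2n^{-3}$. So $F$ changes by $O(\log n)$, and (2) holds everywhere. □

**Proof for Theorem 1:** We argue along arbitrary sequences and subsequences of outcomes in $E_n$. The conclusions are then uniform on $E_n$.

With $d=F/n$, direct calculation gives
$$nGCV_n-\|\epsilon\|^2=\frac{L-2(S-F)+2d(\|\epsilon\|^2-n)-d^2\|\epsilon\|^2}{(1-d)^2}.$$
If $\bar L=o(n)$, then (1) and (2) show that $d\to0$ and that the last three terms of the numerator are $o(\bar L)$. Therefore
$$\bar L=o(n)\quad\Longrightarrow\quad nGCV_n=\|\epsilon\|^2+(1+o(1))L,\quad D\sim n,\quad Q\sim n.\tag{3}$$

Choose $\mathbf t^*\in\mathcal T_n$ with $L(\mathbf t^*)\le nR_n^*+1$. Lemma 1(a), applied to arbitrarily large fixed constant thresholds, and (2) give $R_n^*\to0$ and $\bar L(\mathbf t^*)=o(n)$. Since $K\ge D$, (3) shows that $\mathbf t^*$ is admissible. Hence $GCV_n(\hat{\mathbf t})\le1+o(1)$.

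Suppose that $Q(\hat{\mathbf t})/n$ is bounded away from zero. We claim that $\bar L(\hat{\mathbf t})=o(n)$. Since $|D|\le n$, the bound on the score gives $Q=O(n)$. Thus $L\le2Q+2\|\epsilon\|^2=O(n)$, and (2) yields $Q=\bar Q+o(n)$ and $D=\bar D+o(n)$. The ratio $a=\bar D/\bar Q$ is bounded. With the thresholds and $a$ held fixed, Stein's identity gives
$$\sum_iE\{\epsilon_i-a\rho_{t(i)}(w_i)\}^2=n-\bar D^2/\bar Q=o(n).\tag{4}$$
By Assumption 1, we can choose $i=i_n$ for which both $u_i$ and the $i$th summand tend to zero. Pass to a subsequence on which $a\to a_\infty$ and $t(i)\to t_\infty\in[0,\infty]$, and put $\rho_\infty(y)=y$. Fatou's lemma gives $y=a_\infty\rho_{t_\infty}(y)$ almost everywhere. As $|\rho_t|\le t$, this forces $t_\infty=\infty$ and $a_\infty=1$. Consequently $a\to1$. By (4), $\bar L^{1/2}\le o(\sqrt n)+|a-1|\bar Q^{1/2}=o(\sqrt n)$, as claimed.

Applying (3) at $\hat{\mathbf t}$ and $\mathbf t^*$, we get $L(\hat{\mathbf t})\le(1+o(1))L(\mathbf t^*)+O(1)$. Since $nR_n^*\to\infty$ by (1) and (2), it follows that
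$$R_n(\hat{\mathbf t})/R_n^*\to1,\qquad Q(\hat{\mathbf t})/n\to1,\qquad GCV_n(\hat{\mathbf t})\to1.$$
This proves the assertion off $\mathcal C_n$. It also shows that $Q(\hat{\mathbf t})=o(n)$ on $\mathcal C_n$, where $|\sqrt L-\|\epsilon\||\le\sqrt Q$ then gives $R_n(\hat{\mathbf t})\to1$. □

For $0<\eta\le1/2$, define
$$M_n(\eta)=\sup\Big\{\frac{|D(\mathbf t)|}{\sqrt{nQ(\mathbf t)}}:\ \mathbf t\text{ admissible},\ 0<Q(\mathbf t)\le\eta n\Big\},$$
with $\sup\emptyset=0$. The ratio in braces is $GCV_n^{-1/2}$. By the preceding proof, for fixed $\delta>0$ and $\eta$, and for large $n$, we have on $E_n$
$$M_n(\eta)>1+\delta\quad\Longrightarrow\quad\mathcal C_n\quad\Longrightarrow\quad M_n(\eta)>1-\delta.\tag{5}$$
Note that $M_n(\eta)$ is nonincreasing in $k_n$ and nondecreasing in $\mathcal T_n$.

### 3.3. Proofs for Theorem 2 and Theorem 3

Put $\beta=\sqrt{2/\pi}$ and $\gamma=4\beta/3$. The constants in the theorems come from the integrals
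$$\int_0^\infty\rho_t^2=\frac{4t^3}3,\qquad\int_0^\infty\rho_t'=0,\qquad\int_0^\infty\rho_s'\rho_t'=\frac{4s^2}{3t}\quad(0<s\le t).\tag{6}$$

For a set $\mathcal I$ of indices and a scalar threshold $t$, let $Q(t)$ and $D(t)$ be the corresponding sums over $\mathcal I$. Let
$$N(t)=\sum_{i\in\mathcal I}I(|w_i|\le t),\qquad H(t)=\sum_{i\in\mathcal I}E|\rho_t'(w_i)|=\sum_{i\in\mathcal I}E\min(1,t^2/w_i^2).$$
A subscript $\ell$ means that $\mathcal I$ is level $\ell$. A circle denotes centering, as in $D^\circ=D-\bar D$.

The density $g_i(y)=\phi(y-u_i)+\phi(y+u_i)$ of $|w_i|$ is at most $\beta$. Since $\phi''$ is bounded,
$$|g_i(y)-g_i(0)|\le C\min(y^2,1),\qquad|g_i(y)-2\phi(y)|\le C\min(u_i^2,1).\tag{7}$$
Using (6), the first bound in (7), and $|\rho_t'(y)|\le t^2/y^2$, we obtain
$$\bar N(t)\le H(t)\le2|\mathcal I|t,\qquad|\bar D(t)|\le C|\mathcal I|t^2,\qquad\operatorname{Var}D(t)\le\gamma|\mathcal I|t.\tag{8}$$

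**Lemma 3** *Let $b>0$, $x\ge1$ and $0<h\le1$.*

*(a) Outside probability $Ce^{-x}$, for all $0<t\le b$,*
$$|N^\circ(t)|+|D^\circ(t)|+t^{-2}|Q^\circ(t)|\le C\big(\sqrt{xH(b)}+x\big).$$

*(b) Outside probability $Ch^{-1}e^{-x}$, for all $s,t\in[0,b]$ with $|t-s|\le hb$,*
$$|D^\circ(t)-D^\circ(s)|\le C\big(h^{1/4}\sqrt{xnb}+x\big).$$

Proof: For an interval $[y_0,y_1]$, put $\nu=N(y_1)-N(y_0)$, $\mu=E\nu$ and $U=\sup_{y_0\le y\le y_1}|N^\circ(y)-N^\circ(y_0)|$. Symmetrization, followed by Lévy's inequality for a random walk of $\nu$ steps, gives
$$Ee^{\alpha U}\le4E(\cosh2\alpha)^\nu\le4e^{3\mu\alpha^2},\qquad0<\alpha\le1.$$
Taking $\alpha=\min(1,\sqrt{x/\mu})$ yields
$$P\{U>4(\sqrt{\mu x}+x)\}\le4e^{-x}.\tag{9}$$
Apply (9) to $[0,2^kb]$ with $x+k$ in place of $x$, for $k=0,1,\ldots$. Here $\mu\le4^kH(b)$ and $x+k\le2^kx$. Outside probability $Ce^{-x}$, therefore,
$$\sup_{y\le zb}|N^\circ(y)|\le Cz^{3/2}\big(\sqrt{xH(b)}+x\big)\qquad\text{for all }z\ge1.\tag{10}$$
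The identities
$$D(t)=2N(t)-2\int_1^\infty\frac{N(tz)}{z^3}dz,\qquad\frac{Q(t)}{2t^2}=\int_1^\infty\frac{N(tz)}{z^3}dz-\int_0^1zN(tz)\,dz$$
can be checked one observation at a time. Centering them and using (10) proves (a).

For (b), split the integral for $D^\circ$ at $z=h^{-1/2}$. By (10), the upper part has the required bound. For the lower part and the term $2N^\circ(t)$, cover $[0,bh^{-1/2}]$ by $\lceil1/h\rceil$ intervals of length $bh^{1/2}$, and apply (9) to each with $\mu\le nbh^{1/2}$. For $1\le z\le h^{-1/2}$, the points $sz$ and $tz$ lie in the same or adjacent intervals. This proves (b). □

The signal may be arbitrary on coarse levels. The next lemma controls those levels through their observed residuals. Define the positive continuous functions
$$\beta(t)=\int_0^12\phi(tz)\,dz,\qquad\gamma(t)=\int_0^\infty2\phi(tz)\rho_1(z)^2dz,$$
so that $\beta(0)=\beta$ and $\gamma(0)=\gamma$.

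**Lemma 4** *Under Assumption 1, outside probability $O(1/n)$, the following hold for all levels $\ell$ and all $t\ge0$:*
$$N_\ell(t)+H_\ell(t)I(t\le1)\le C\{n_\ell^{2/3}Q_\ell(t)^{1/3}+\log n\},\tag{11}$$
$$|\bar D_\ell(t)|I(t\le1)+|D_\ell(t)|I(t>1)\le C\{\sqrt{n_\ell Q_\ell(t)}+\log n\}.\tag{12}$$
*On the same event, if $\mathcal I$ is level $m-k$ for a fixed $k$, or $\mathcal I=\{i>2^j\}$, then uniformly in $n^{-3/4}\le t\le1$,*
$$N(t)=|\mathcal I|t\{\beta(t)+o(1)\},\qquad Q(t)=|\mathcal I|t^3\{\gamma(t)+o(1)\}.\tag{13}$$

Proof: For each level, and for $\{i>2^j\}$, apply Lemma 3(a) with $x=2\log n$ at the largest $b\le1$ satisfying $H(b)\le2^q$, for $q=0,\ldots,m+1$. Outside probability $O(1/n)$, this gives
$$|N^\circ(t)|+t^{-2}|Q^\circ(t)|\le C\{\sqrt{H(t)\log n}+\log n\},\qquad0<t\le1.\tag{14}$$
For the sets in (13), the average of the densities $g_i$ tends uniformly to $2\phi$, by (7) and Assumption 1. Together with (8) and (14), this proves (13).

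Fix a level, and let $0<t\le1$. By (14), $N_\ell\le C(H_\ell+\log n)$. If $H_\ell\le C_1\log n$, then (11) and (12) follow, since $|\bar D_\ell|\le H_\ell$. Otherwise, for a large enough absolute $C_1$, (14) and Lemma 1(c) give
$$t^2H_\ell/12\le\bar Q_\ell\le2Q_\ell.$$
Hence $H_\ell\le(2n_\ell t)^{2/3}(24Q_\ell/t^2)^{1/3}$, which gives (11). Stein's identity and the Cauchy–Schwarz inequality give $|\bar D_\ell|\le(n_\ell\bar Q_\ell)^{1/2}$, which gives (12).

At $t=1$, the same argument shows that $N_\ell(1)\le C\{Q_\ell(1)+\log n\}$. For $t>1$ we have $Q_\ell(1)\le Q_\ell(t)$ and $N_\ell(t)-N_\ell(1)\le Q_\ell(t)$. Thus
$$N_\ell(t)\le C\min\{n_\ell,Q_\ell(t)\}+C\log n.$$
Also $|D_\ell(t)|\le N_\ell(1)+\sqrt{n_\ell Q_\ell(t)}$, because $|\rho_t'(y)|\le|\rho_t(y)|$ for $|y|>1$. These two bounds imply (11) and (12) for $t>1$. □

Put $\tau=c_n/\sqrt n$, so that $k_n=\beta n\tau$. To each threshold vector attach the number $\theta\ge0$ defined by
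$$Q(\mathbf t)=\gamma n\theta^3.$$
By (13), $\theta$ is close to $t$ for a small common threshold $t\ge n^{-3/4}$. For an integer $J$, let $\sum'$ denote summation over the $J$ finest levels, and put $Z(\mathbf t)=\sum'D_\ell^\circ(t_\ell)$.

**Lemma 5** *Suppose that Assumption 1 holds, $\liminf c_n>0$ and $c_n^2=o(\log n)$. Given $0<\delta<1/20$ and $a\ge1$, there are constants $J$, $\Gamma\ge1$ and $0<\eta\le1/2$ with the following property. For large $n$, outside probability $Ce^{-ac_n^2}+O(1/n)$, every $\mathbf t$ with $K\ge k_n$ and $Q\le\eta n$ satisfies*

*(i) $\theta\ge(1-\delta)\tau$ and $\sum'n_\ell t_\ell\le(1+\delta)n\theta$;*

*(ii) $|D-Z|\le\delta\sqrt{nQ}$;*

*(iii) $|Z|\le\delta\sqrt{nQ}$ if $\theta\ge\Gamma\tau$.*

Proof: Work on the event of Lemma 4. We choose $J$ large first, and then $\eta$ small. Fix $t_0\in(0,1]$ with $\gamma(t_0)>\gamma/(1+\delta/4)$. Since $Q_\ell$ is nondecreasing, (13) shows that a small enough $\eta$ forces $t_\ell\le t_0$ on the $J$ finest levels. The sum of $n_\ell t_\ell^3$ over those of them with $t_\ell\ge n^{-3/4}$ is then at most $(1+\delta/4)n\theta^3$. By Hölder's inequality,
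$$\sum\nolimits'n_\ell t_\ell\le(1+\delta/4)n\theta+n^{1/4},\qquad\sum\nolimits'n_\ell t_\ell^2\le2n\theta^2+1.\tag{15}$$
Count the zeros using (13) and monotonicity on these levels, and using (11) on the others. This gives
$$\beta n\tau\le K\le\{(\beta+o(1))(1+\delta/4)+C2^{-2J/3}\}n\theta+O(n^{1/4}).$$
Since $n\tau=c_n\sqrt n$, both parts of (i) follow when $J$ is large. In particular $\sqrt{nQ}$ is at least of order $n^{1/4}$, so logarithmic terms are negligible below.

For $\ell=m-k$ and integers $0\le q\le m$, let $b_{k,q}$ be the largest $b\le1$ with
$$H_\ell(b)\le C_2(2^{q-2k/3}n\tau+\log n).$$
Apply Lemma 3(a) at $b_{k,q}$ with $x=ac_n^2+1+k+q$. The exceptional probabilities sum to at most $Ce^{-ac_n^2}$.

Given $\mathbf t$, take the least $q\ge0$ with $\theta\le2^q\tau$. As $\tau/2\le\theta\le1$, we have $q\le m$ and $\theta\ge2^{q-1}\tau$. Thus
$$\sqrt{nQ}\ge2^{3(q-1)/2}c_n\sqrt{n\tau}.$$
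If $t_\ell\le1$ and $C_2$ is a large enough absolute constant, (11) shows that $t_\ell\le b_{k,q}$. Consequently
$$\begin{aligned}|D_\ell^\circ(t_\ell)|&\le C'c_n\{(1+k+q)2^{q-2k/3}n\tau\}^{1/2}+C'\log n\\&\le C''2^{-k/4}(\tau/\theta)^{1/2}\sqrt{nQ}+C'\log n,\end{aligned}\tag{16}$$
where $C'$ and $C''$ depend only on $a$ and $\liminf c_n$. Summing over $k<J$ proves (iii) for large $\Gamma$. Finally, use (8) and (15) for $k<J$, and (12) and (16) for $k\ge J$. We obtain
$$|D-Z|\le C\{\eta^{1/6}+(1+C'')2^{-J/4}\}\sqrt{nQ}+O(\log^2n),$$
which proves (ii). □

**Proof for Theorem 2:** First let $0<c<\infty$, and take $\mathcal I=\{i>2^j\}$. The admissible thresholds form an interval $[\underline t,\infty)$. By (13), $\sqrt n\,\underline t\to c$ in probability. Also, uniformly for $v$ in compact subsets of $(0,\infty)$,
$$nQ(v/\sqrt n)=\gamma\sqrt n\,v^3(1+o_p(1)),\qquad\bar D(v/\sqrt n)=O(1).$$
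Consider
$$X_n(v)=\frac{D^\circ(v/\sqrt n)}{(\gamma\sqrt n)^{1/2}}.$$
By (6), (7) and (8), $\operatorname{Cov}\{X_n(v),X_n(v')\}\to v^2/v'$ for $v\le v'$. This is the covariance of $v^2B(v^{-3})$. The independent summands of $X_n$ are uniformly $O(n^{-1/4})$, so Lindeberg's theorem gives convergence of the finite dimensional distributions. Lemma 3(b), with $b=V/\sqrt n$ and $x=1+2\log(1/h)$, gives asymptotic equicontinuity on $[0,V]$. Hence, for $V>c$,
$$\sup_{\underline t\le t\le V/\sqrt n}\frac{|D(t)|}{\sqrt{nQ(t)}}\ \xrightarrow{d}\ \xi_V=\sup_{c\le v\le V}v^{1/2}|B(v^{-3})|.$$

Take $\Gamma$ and $\eta$ from Lemma 5, and let $V\ge2\Gamma c$. With probability tending to one, all $t\le V/\sqrt n$ have $Q\le\eta n$, and all $t>V/\sqrt n$ have $\theta\ge\Gamma\tau$. Outside the exceptional event of Lemma 5, the latter thresholds contribute at most $2\delta$ to $M_n(\eta)$. Thus (5) gives
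$$P(\xi_V>1+\delta)\le\liminf P(\mathcal C_n)\le\limsup P(\mathcal C_n)\le P(\xi_V\ge1-\delta)+Ce^{-ac^2}.$$
As $V\to\infty$, $\xi_V$ increases to $\sup_{0<s\le c^{-3}}s^{-1/6}|B(s)|$. By Brownian scaling this has the law of $\xi/c$. Letting $V\to\infty$, $a\to\infty$ and $\delta\to0$ proves the assertion, provided $\xi$ has no atoms.

To check this, write $B(s)=sy+B_0(s)$, where $y=B(1)$ is independent of the bridge $B_0$. Given $B_0$, $\xi$ is a finite convex function of $y$. Since $s^{-1/6}B(s)\to0$ as $s\downarrow0$, the supremum is positive and is attained at some $s>0$. At every $y$, the convex function therefore has a nonzero subgradient $\pm s^{5/6}$. It is constant on no interval, so each of its level sets has at most two points. Thus $\xi$ has no atoms.

The cases $c=0$ and $c=\infty$ follow from (5), the monotonicity of $M_n$ in $k_n$, and the fact that $0<\xi<\infty$ a.s. □

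**Proof for Theorem 3:** Since $\pi k_n^2/(4n)=c_n^2/2$, we must show that $\log P(\mathcal C_n)\sim-c_n^2/2$.

For the lower bound, use the common threshold $t=(1+\delta)\tau$. By (13), outside probability $O(1/n)$ it is admissible, $Q=o(n)$, and
$$\sqrt{nQ}=(1+o(1))(1+\delta)c_n\sqrt{\gamma nt}.$$
By (6), (7) and (8), $D(t)$ has mean $O(c_n^2)$ and variance $(1+o(1))\gamma nt$. Its summands are independent and bounded. The Berry–Esseen theorem therefore bounds the error of the normal approximation by $O((nt)^{-1/2})=O(n^{-1/4})$. Hence, for large $n$,
$$P\{M_n(\eta)>1+\delta\}\ge\Phi\{-(1+\delta)^3c_n\}-O(n^{-1/4}).\tag{17}$$

For the upper bound, apply Lemma 5 with $a=1$. Vectors with $\theta\ge\Gamma\tau$ contribute at most $2\delta$ to $M_n(\eta)$. For the remaining vectors, (i) shows that the $J$ finest thresholds are at most $b=2^{J+1}\Gamma\tau$. Round each of them down to a multiple $s_\ell$ of $hb$. By Lemma 3(b) with $x=c_n^2$, outside probability $O(e^{-c_n^2})$,
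$$|Z(\mathbf t)-Z(\mathbf s)|\le CJ\big(h^{1/4}c_n\sqrt{nb}+c_n^2\big)\le\delta\sqrt{nQ(\mathbf t)}.\tag{18}$$
The last inequality holds for a small fixed $h$ and large $n$, because $\sqrt{nQ}\ge c_n\sqrt{n\tau}/2$.

The number of grid vectors $\mathbf s\in[0,b]^J$ is bounded independently of $n$. For each of them, define the nonrandom number
$$\theta_{\mathbf s}=\max\Big\{(1-\delta)\tau,\ \frac{\sum'n_\ell s_\ell}{(1+\delta)n}\Big\}.$$
By (i), $\theta_{\mathbf s}\le\theta$ whenever $\mathbf t$ rounds to $\mathbf s$. By (8), the variance of $Z(\mathbf s)$ is at most $v_{\mathbf s}=(1+\delta)\gamma n\theta_{\mathbf s}$. Put $z_{\mathbf s}=(1-3\delta)n(\gamma\theta_{\mathbf s}^3)^{1/2}$. Then
$$z_{\mathbf s}/v_{\mathbf s}\to0,\qquad z_{\mathbf s}^2/v_{\mathbf s}\ge(1-9\delta)c_n^2 .$$
Bernstein's inequality gives, for large $n$,
$$P\{|Z(\mathbf s)|>z_{\mathbf s}\}\le2\exp\{-(1-10\delta)c_n^2/2\}.$$
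If none of these events occurs, then $|Z(\mathbf s)|\le(1-3\delta)\sqrt{nQ(\mathbf t)}$. Combining this with (18) and (ii) gives $|D|\le(1-\delta)\sqrt{nQ}$. Therefore
$$P\{M_n(\eta)>1-\delta\}=O\big(e^{-(1-10\delta)c_n^2/2}\big)+O(1/n).\tag{19}$$
The powers of $n$ in (17) and (19) are negligible because $c_n^2=o(\log n)$. Apply (5) and let $\delta\to0$. □

**Proof for Corollary 1:** If $c_n\to\infty$, apply (19) with $c_n$ replaced by $\min(c_n,\log\log n)$. Monotonicity of $M_n$ gives $P(\mathcal C_n)\to0$. If instead $c_n\le c<\infty$ along a subsequence, monotonicity and the proof of Theorem 2 give $\liminf P(\mathcal C_n)\ge P(\xi>c)>0$ along it. Theorem 1 now gives (a).

In (b), there is $\alpha>1$ such that $c_n^2\ge2\alpha\log\log n$ eventually. By (5), (19) and monotonicity, $P(\mathcal C_n)\le(\log n)^{-\alpha+o(1)}$. This is summable over $n=2^{m+1}$. In (c), (17) likewise gives $P(\mathcal C_n)\ge(\log n)^{-\alpha+o(1)}$ for some $\alpha<1$, which is not summable. The exceptional probabilities in Theorem 1 are summable, so the two Borel–Cantelli lemmas prove (b) and (c).

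For (d), Proposition 1 gives $Q(\hat{\mathbf t})\le n\min_{i>2^j}w_i^2$. For large $n$, at least $n/2$ of these coefficients have $|u_i|\le1$. The minimum therefore exceeds $1/2$ with exponentially small probability. Thus $\mathcal C_n$ occurs for all large $n$ a.s., and Theorem 1 applies with $k_n=0$. □

### 3.4. The primary resolution level and the number of vanishing moments

Raising the primary resolution level from $j$ to $j'$ is the same as setting $t_\ell=0$ for $j\le\ell<j'$. Its selection is therefore covered by the choice of $\mathcal T_n$, with $j$ in Assumptions 1 and 2 taken to be the lowest level allowed.

Suppose next that GCV and the oracle both also choose from a fixed finite number of orthogonal wavelet transforms, and that the assumptions hold in each basis. Intersect the corresponding events $E_n$. The term $\|\epsilon\|^2$ in (3) is the same in every basis, so the comparison of $\hat{\mathbf t}$ with $\mathbf t^*$ remains valid when they belong to different bases. The variable $M_n$ becomes a maximum over the bases, which preserves (17) and (19). Hence Theorems 1 and 3 and Corollary 1 hold for the joint selection, with the same constant $4/\pi$.

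## 4. Concluding discussion

Under our assumptions, the condition $n\lambda\to\infty$ excludes far more than is necessary. Any rule such as $k_n=n^{2/3}$ gives strong consistency, although it forces only a vanishing fraction of the coefficients to zero. Some restriction is indispensable, however. The interval that must be excluded shrinks to zero almost as fast as $1/n$ on the scale of $n\lambda$. A coarse grid or a local search can easily miss it, which may explain the good simulation results of Lu, Huang and Lin.

The minimizers in Proposition 1 have negative residual degrees of freedom, but excluding such fits does not move the boundary. If admissibility also requires $D>0$, then $\mathbf t^*$ remains admissible and (17) still holds, by using the upper tail of $D$. Theorems 1 and 3 and parts (a)–(c) of Corollary 1 are unchanged. The proof of Theorem 2 applies with $B$ in place of $|B|$. In particular, the probability of collapse still tends to one when $k_n=o(\sqrt n)$.

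The condition $A_n=o(n)$ is necessary for even the best fixed threshold to have vanishing risk, by (1). We do not claim that the power of the logarithm in Assumption 2 is optimal. The exact limit law of Theorem 2 is proved only for a level independent threshold. For larger search classes, the argument shows that $P(\xi>c)$ is a lower bound for the limiting probability of collapse.
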